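# An interior point algorithm for convex quadratic programming with equilibrium constraints and a bounded penalty multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs with a complementarity constraint $x^TQx=0$, where $Q$ has nonnegative entries. We assume that, for a given number $\rho$, the problem has a $\rho$-stationary point. Every limit of centers of the mixed penalty function whose multipliers stay below $\rho$ is such a point. A randomized interior point algorithm then finds, with probability at least $2/3$, an exact stationary point that is at least as good. It needs $O(2^{\rho^2/2}\sqrt n\,L)$ Newton iterations, where $n$ is the number of variables and $L$ is the input size. The range of polynomial solvability thus grows from $\rho<1/\sqrt n$ to $\rho=O(\sqrt{\log n})$, and strict complementarity is not needed. Under the randomized exponential time hypotheses, neither this range nor the constant $1/2$ in the exponent can be improved.

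**Keywords.** Convex quadratic programming with equilibrium constraints, interior point algorithm, monotone linear complementarity problem, randomized algorithm.

## 1. Introduction

Complementarity constraints arise when an optimization model contains an equilibrium, a lower level problem or a logical choice. A general account is given in [13]. We consider the problem

$$(CQPEC)\quad\begin{cases}\text{Minimize } f(x)=\frac12x^TGx+d^Tx\\ \text{s.t. } Ax=b,\quad x^TQx=0,\quad x\ge0.\end{cases}$$

Here $A$ is an $m\times n$ matrix of rank $m<n$, $G$ is symmetric positive semidefinite, and $Q$ is symmetric with nonnegative entries (the property called co-positivity in [4]). The data are integers. Their size is $L=n\lceil\log_2 n\rceil+\sum_a\lceil\log_2(1+|a|)\rceil$, where $a$ runs over all entries of the data.

Benouahboun and Mansouri [4] follow the centers of a mixed penalty function and state a bound of $O(\sqrt nL)$ iterations for reaching an approximate stationary point. They assume bounded linear constraints, strict complementarity, and a bound $\rho$ on the multiplier of the constraint $x^TQx=0$. Their conditions force $\rho<1/\sqrt n$. We show in Section 3 that the multiplier bound must be read as a condition on the iterates. In that range, the limit also solves the convex program obtained by deleting the complementarity constraint.

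Later work gives other kinds of guarantees. The interior and penalty methods of [6, 12] are local methods. The complexity bounds of [18, 19] cover general nonlinear problems and concern approximate stationarity of weaker types. The randomized branch methods of [7] start from a feasible point and reach B-stationarity almost surely. Global methods such as [3] search among the complementarity patterns, of which there are exponentially many. We know of no earlier bound of the form $h(\rho)L^{O(1)}$ valid for all $\rho$.

We prove such a bound and determine its exponent. Suppose that the problem has a $\rho$-stationary point $x^*$ (Definition 1), with $\rho$ given.

- With probability at least $2/3$, we find an exact stationary point of value at most $f(x^*)$ in $O(2^{\rho^2/2}\sqrt nL)$ Newton iterations (Theorem 5). It is a global solution if $x^*$ is one. Thus $O(\sqrt nL)$ iterations suffice for every fixed $\rho$, including on problems whose convex relaxation is not exact.
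- The algorithm is deterministic if $\rho<\sqrt2$. For larger $\rho$ it has a deterministic version, with a larger factor in front of $\sqrt nL$ (Proposition 11).
- Under the randomized strong exponential time hypothesis, the factor $2^{\rho^2/2}$ cannot be replaced by $2^{(1-\delta)\rho^2/2}$ for any $\delta>0$ (Theorem 12).

The method replaces the symmetric matrix $\rho Q$ in the optimality conditions by a random *skew-symmetric* matrix that vanishes wherever $Q$ does. The resulting complementarity problem is monotone, and $x^*$ still solves it with probability at least $2^{-1-\rho^2/2}$.

The search for a tractable problem that shares a solution with a hard complementarity problem goes back to Mangasarian [14]; see also [1]. Those works vary a linear objective. Our random choice is in the spirit of color-coding [2], and we use the stability of the Cauchy law as in [10]. The monotone problems are solved by the methods of [8, 11].

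Section 2 describes special cases and Section 3 discusses the assumption. The algorithm is stated in Section 4, analyzed in Section 5 and initialized in Section 6. Section 7 gives an example. Two technical proofs are left to the annex.

## 2. Some special cases of $(CQPEC)$

### 2.1. Complementarity pairs and 0-1 programming

The constraints $u\ge0$, $v\ge0$, $u^Tv=0$ correspond to $x^TQx=2u^Tv$. Each row of $Q$ then has at most one nonzero entry. The models of goal programming and of optimization over the efficient set in [4] have this form. Adding the equations $u_i+v_i=1$ gives 0-1 convex quadratic programming.

### 2.2. Satisfiability

Take a formula in conjunctive normal form with $p$ variables, and let $u_i,v_i$ represent the two literals of the $i$-th variable. For a clause $C$, let $\sigma_C(u,v)$ be the sum of the variables representing its literals. Consider

$$f=0,\qquad u_i+v_i=1,\qquad 2\sigma_C(u,v)-w_C=1,\qquad 2u^Tv=0,\qquad u,v,w\ge0.\tag{1}$$

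The feasible points of (1) correspond to the satisfying assignments. Hence even finding a feasible point of $(CQPEC)$ is NP-hard without further assumptions.

## 3. Preliminaries

We write $e$ for the vector of ones, $X=\mathrm{diag}(x)$, and $\|\cdot\|$ for the Euclidean norm. For $I\subset\{1,\dots,n\}$, with complement $I^c$, and for $x\ge0$, put

$$P=\{x\ge0: Ax=b\},\qquad P(I)=\{x\in P: x_i=0\text{ for }i\notin I\},$$
$$B(x)=\{i:x_i>0\},\qquad N(x)=\{i:[Qx]_i>0\}.$$

A point $x\in P$ is feasible exactly when $B(x)\cap N(x)=\emptyset$. As in [4], let

$$T=\{(x,y,z,\beta):\ x\in P,\ \ z=Gx+d+\beta Qx-A^Ty\ge0,\ \ \beta\ge0\}.$$

A feasible $x$ is *stationary* if $x^Tz=0$ for some $(x,y,z,\beta)\in T$. The following characterization is standard.

**Lemma 1.** *A feasible point $x$ is stationary if and only if it minimizes $f$ over $P(N(x)^c)$. It is then a local minimizer of $(CQPEC)$.*

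*Proof.* The point $x$ solves this convex program if and only if some $s=Gx+d-A^Ty$ satisfies $x^Ts=0$ and $s_i\ge0$ for $i\notin N(x)$. Given $s$, take $z=s+\beta Qx$ with $\beta$ large. Given $z$, take $s=z-\beta Qx$. Finally, feasible points near $x$ are positive on $B(x)$, so they vanish on $N(x)$. □

The penalized problems of [4] are

$$(P_\mu)\qquad\text{Minimize }\Big\{f_\mu(x)=f(x)+\frac{(x^TQx)^2}{4\mu}-\mu\sum_{i=1}^n\ln x_i:\ Ax=b,\ x>0\Big\}.$$

A *center* is a stationary point of $(P_\mu)$. It gives a point of $T$ with $z=\mu X^{-1}e$ and with multiplier $\beta=x^TQx/\mu$. The next definition describes what remains of the bound $\beta\le\rho$ as $\mu\to0$.

**Definition 1.** Let $\rho>0$. A feasible point $x$ is *$\rho$-stationary* if, for some $y$, the vector $z=Gx+d+\rho Qx-A^Ty$ satisfies

$$z\ge0,\qquad x^Tz=0,\qquad z_i>0\ \ (i\in N(x)),\qquad\sum_{i\in N(x)}\frac{[Qx]_i}{z_i}\le\frac\rho2.\tag{2}$$

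**Assumption.** We are given $\rho$ such that $(CQPEC)$ has a $\rho$-stationary point.

**Lemma 2.** *Let $(x^k,y^k,z^k,\beta_k)\in T$ and $\mu_k>0$ satisfy*

$$x_i^kz_i^k\ge\mu_k\ \text{ for all }i,\qquad\beta_k\le\rho,\qquad(x^k)^TQx^k\le\rho\mu_k,\qquad(x^k)^Tz^k\to0.$$

*Then every limit point $x^*$ of $\{x^k\}$ is $\rho$-stationary. If each $x^k$ is a global minimizer of $(P_{\mu_k})$, then $x^*$ is also a global solution of $(CQPEC)$.*

*Proof.* Pass to a subsequence with $x^k\to x^*$. Since $\mu_k\to0$, the point $x^*$ is feasible. Replacing $z^k$ by $z^k+(\rho-\beta_k)Qx^k$ preserves the hypotheses, so we may take $\beta_k=\rho$. The numbers

$$(x^1-x^k)^Tz^k=(x^1-x^k)^T(Gx^k+d+\rho Qx^k)$$

are bounded, and $x^1>0$. Hence $\{z^k\}$ is bounded, and we may assume $z^k\to z$. Then $z=Gx^*+d+\rho Qx^*-A^Ty$ for some $y$, with $z\ge0$ and $(x^*)^Tz=0$.

The sets $B=B(x^*)$ and $N=N(x^*)$ are disjoint, so

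$$\rho\mu_k\ge(x^k)^TQx^k\ge2\sum_{i\in N}x_i^k\sum_{j\in B}Q_{ij}x_j^k\ge2\mu_k\sum_{i\in N}\frac{\sum_{j\in B}Q_{ij}x^k_j}{z_i^k}.$$

The numerators tend to $[Qx^*]_i>0$. This proves (2).

For the last assertion, let $x'$ be feasible and put $\bar x^k=(1-\mu_k)x'+\mu_kx^1$. Then $(\bar x^k)^TQ\bar x^k=O(\mu_k)$ and $\bar x^k\ge\mu_kx^1$ for large $k$. Therefore

$$f(x^k)-O(\mu_k)\le f_{\mu_k}(x^k)\le f_{\mu_k}(\bar x^k)\le f(x')+O(\mu_k\ln(1/\mu_k)),$$

and $f(x^*)\le f(x')$. □

**Remark 1.**

(i) The assumptions of [4] are the following:

- (a) $A^Tw>0$ and $b^Tw>0$ for some $w$, which makes $P$ bounded;
- (b) $B(x)=N(x)^c$ for every feasible $x$;
- (c) $\beta\le\rho_0$ on all of $T$, for a constant $\rho_0$ satisfying [4, (9)].

If $P\ne\emptyset$, then (a) and (c) are incompatible. Indeed, for any $x\in P$ and any $\beta\ge0$, the choice $y=-\tau w$ gives a point of $T$ when $\tau$ is large. The convergence proof in [4] invokes (c) only at the iterates, and we compare with that reading.

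(ii) Our assumption holds with $\rho<1/\sqrt n$ whenever (a) holds and the iterates of [4] have the properties listed in [4, Cor. 8]. In the notation of that paper, its formulas (16) and (17) give

$$x_i^{k+1}z_i^{k+1}=\mu_k(1+h_i)(1-h_i-g_i),\qquad|h_i|\le\delta,\quad|g_i|\le\eta.$$

Its condition (9) gives $\eta(1+\delta)<\delta(1-\delta)$ and $\rho_0<(1-\delta)/\sqrt n$. The product above is therefore at least $(1-\delta)\mu_k$. Lemma 2 applies with the parameters $(1-\delta)\mu_k$ and with $\rho=\rho_0/(1-\delta)$.

(iii) If $\rho\le\sqrt2$, then (2) gives $z-\rho Qx\ge0$, so $x$ minimizes $f$ over all of $P$. In this range a $\rho$-stationary point solves the convex relaxation.

(iv) A $\rho$-stationary point is $\rho'$-stationary for all $\rho'\ge\rho$, and every stationary point is $\rho$-stationary for large $\rho$. Under (b), every global solution is stationary by Lemma 1. So every problem that satisfies (b) and has a global solution is covered for some $\rho$.

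## 4. The algorithm

For a skew-symmetric matrix $J$ and an index set $I$, consider the system

$$LCP(J,I)\qquad x\in P(I),\qquad z=(G+J)x+d-A^Ty,\qquad z_i\ge0,\ \ x_iz_i=0\quad(i\in I).$$

For $J=0$ these are the optimality conditions for minimizing $f$ over $P(I)$. With $y=y^+-y^-$ and $u=(x_I,y^+,y^-)$, the system becomes

$$w=Mu+c,\qquad u\ge0,\qquad w\ge0,\qquad u^Tw=0,\tag{3}$$

where

$$M=\begin{pmatrix}(G+J)_{II}&-A_I^T&A_I^T\\A_I&0&0\\-A_I&0&0\end{pmatrix},\qquad c=\begin{pmatrix}d_I\\-b\\b\end{pmatrix}.$$

The matrix $M$ is monotone, that is, $u^TMu\ge0$ for all $u$. Thus any two points satisfying $w=Mu+c$ obey

$$u^Tw'+u'^Tw\le u^Tw+u'^Tw'.\tag{4}$$

For two solutions of (3), this gives $u^Tw'=u'^Tw=0$. The solution set is therefore convex. If it is nonempty, it contains a *maximal solution*, one whose support contains the support of every solution.

**Lemma 3.** *Let $M$ be a monotone integer $r\times r$ matrix, let $c\in\mathbb Z^r$, and let $\ell$ be an integer with $\prod_i\big(2+|c_i|+\sum_j|M_{ij}|\big)\le2^\ell$. In $O(\sqrt r\,\ell)$ Newton iterations one can compute a maximal solution of (3) or show that there is no solution. Each iteration takes $O(r^3)$ arithmetic operations on numbers of length $\ell^{O(1)}$.*

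This result is essentially in [8, 11]. We prove the form needed here in Section 6 and the annex.

We now choose $J$. Suppose that $2\le\rho^2<2n$, and set

$$\kappa=\frac{\pi\ln2}{2},\qquad\gamma=\frac\rho\kappa,\qquad D=36n^3.$$

Note that $1<\gamma<\sqrt{2n}$. The constant $\kappa$ is chosen for the following inequality, proved in the annex.

**Lemma 4.** *For all $t>0$,*

$$g(t):=\frac12+\frac1\pi\arctan\Big(\kappa\Big(\frac1t-1\Big)\Big)\ge\max\Big\{2^{-t},\frac16\Big\}.$$

For $i<j$, let $\xi_{ij}=\gamma\tan\theta_{ij}$, where the $\theta_{ij}$ are independent and uniform on $(-\pi/2,\pi/2)$. These are Cauchy variables of scale $\gamma$. Let $a_{ij}$ be a multiple of $1/D$, depending only on $\theta_{ij}$, that lies within $1/D$ of $\max\{-D,\min\{D,\xi_{ij}\}\}$. This truncated value is a $2D^2$-Lipschitz function of $\theta_{ij}$, so $a_{ij}$ can be generated from $O(\log n)$ random bits. We have

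$$|a_{ij}|\le D+1,\qquad\Pr\big(|a_{ij}-\xi_{ij}|>1/D\big)\le\Pr(|\xi_{ij}|>D)\le\gamma/D.\tag{5}$$

Extend $(a_{ij})$ and $(\xi_{ij})$ to skew-symmetric matrices, and put

$$J_{ij}=a_{ij}Q_{ij}.\tag{6}$$

**ALGORITHM**

- **Step 0.** Let $\rho\ge\sqrt2$ and $\varepsilon\in(0,\frac12]$ be given, and round $\rho^2$ up to an integer. Perform $\lceil2^{1+\rho^2/2}\ln(1/\varepsilon)\rceil$ independent trials, each consisting of Steps 1–4. Abandon a trial as soon as one of its systems has no solution.
- **Step 1.** Draw $J$ according to (6).
- **Step 2.** Compute a maximal solution $\hat x$ of $LCP(J,\{1,\dots,n\})$ and set $I=B(\hat x)$.
- **Step 3.** Set $I_0=\{i\in I: Q_{ij}=0\text{ for all }j\in I\}$. Compute a maximal solution $\tilde x$ of $LCP(0,I_0)$.
- **Step 4.** Solve $LCP(0,N(\tilde x)^c)$. Accept $\tilde x$ if the solution has objective value $f(\tilde x)$.
- **Step 5.** After the last trial, return an accepted point of least objective value, if there is one.

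Two extreme cases need no random choice. If $\rho<\sqrt2$, perform a single trial with $J=0$. If $\rho^2\ge2n$ after rounding, perform Steps 3 and 4 for each of the $2^n\le2^{\rho^2/2}$ sets $I$.

## 5. Convergence

Our main result is the following.

**Theorem 5.** *Let $x^*$ be a $\rho$-stationary point of $(CQPEC)$, and run the algorithm with parameters $\rho$ and $\varepsilon\in(0,\frac12]$.*

*(a) Any returned point is an exact stationary point, and hence a local minimizer.*

*(b) With probability at least $1-\varepsilon$, the algorithm returns a point $\tilde x$ with $f(\tilde x)\le f(x^*)$.*

*(c) The algorithm performs $O\big(2^{\rho^2/2}\ln(1/\varepsilon)\sqrt n\,L\big)$ Newton iterations. Each takes $O(n^3)$ arithmetic operations on numbers of length $L^{O(1)}$.*

*(d) If $\rho<\sqrt2$, the algorithm is deterministic, always returns a point with $f(\tilde x)\le f(x^*)$, and performs $O(\sqrt nL)$ Newton iterations.*

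The proof rests on three lemmas. Let $y,z$ be the multipliers of $x^*$ in Definition 1. Put $B=B(x^*)$, $N=N(x^*)$ and $s=z-\rho Qx^*$. For $i\in N$ and $j\in B$ define

$$t_i=\frac{\rho[Qx^*]_i}{z_i},\qquad\nu_i=\frac{s_i}{[Qx^*]_i},\qquad\alpha_{ij}=\frac{Q_{ij}x_j^*}{[Qx^*]_i}.$$

Then

$$\sum_{i\in N}t_i\le\frac{\rho^2}2,\qquad\nu_i=\rho\Big(\frac1{t_i}-1\Big)>-\rho,\qquad\alpha_{ij}\ge0,\qquad\sum_{j\in B}\alpha_{ij}=1.\tag{7}$$

**Lemma 6.** *Let $(a_{ij})$ be a real skew-symmetric matrix such that*

$$\sum_{j\in B}\alpha_{ij}a_{ij}>-\nu_i\qquad\text{for all }i\in N,\tag{8}$$

*and define $J$ by (6). Then the system in Step 2 is solvable, and $B\subset I\subset N^c$.*

*Proof.* Put $z^J=s+Jx^*=(G+J)x^*+d-A^Ty$.

If $i\notin N$, then $Q_{ij}=0$ for all $j\in B$. Hence $[Jx^*]_i=0$ and $z_i^J=z_i\ge0$. In particular $z_i^J=0$ for $i\in B$. If $i\in N$, then

$$z_i^J=[Qx^*]_i\Big(\nu_i+\sum_{j\in B}\alpha_{ij}a_{ij}\Big)>0.$$

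Thus $(x^*,y,z^J)$ solves the system, and maximality gives $B\subset I$. By (4), every solution $x$ satisfies $x^Tz^J=0$, so it vanishes on $N$. □

**Lemma 7.** *If $B\subset I\subset N^c$, then Steps 3 and 4 accept a point $\tilde x$ with $f(\tilde x)=f(x^*)$.*

*Proof.* If $i\in B$ and $Q_{ij}>0$, then $j\in N$, so $j\notin I$. Hence $B\subset I_0\subset N^c$. By Lemma 1, $x^*$ minimizes $f$ over $P(N^c)$, and therefore over $P(I_0)$. So $\tilde x$ exists and $f(\tilde x)=f(x^*)$. It is feasible because $Q$ vanishes on $I_0\times I_0$.

Maximality gives $B(\tilde x)\supset B$, and hence $N(\tilde x)\supset N$. Thus $\tilde x\in P(N(\tilde x)^c)\subset P(N^c)$. It follows that $\tilde x$ minimizes $f$ over $P(N(\tilde x)^c)$ and is accepted. □

**Lemma 8.** *If $2\le\rho^2<2n$, the matrix drawn in Step 1 satisfies (8) with probability at least $2^{-1-\rho^2/2}$.*

*Proof.* For $i\in N$, let $E_i$ be the event that the $i$-th inequality in (8) holds. It depends only on the variables attached to the pairs $\{i,j\}$ with $j\in B$. Since $B\cap N=\emptyset$, different indices $i$ use disjoint sets of pairs. The events $E_i$ are therefore independent.

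The characteristic function of $\xi_{ij}$ is $\tau\mapsto\exp(-\gamma|\tau|)$. Hence the convex combination $\zeta_i=\sum_{j\in B}\alpha_{ij}\xi_{ij}$ is again a Cauchy variable of scale $\gamma$. By (7),

$$\Pr(\zeta_i>-\nu_i)=\frac12+\frac1\pi\arctan\frac{\nu_i}\gamma=g(t_i).\tag{9}$$

The event $E_i$ occurs if $\zeta_i>-\nu_i+1/D$ and $|a_{ij}-\xi_{ij}|\le1/D$ for all $j\in B$. The density of $\zeta_i$ is at most $1/(\pi\gamma)$. Using (5), and then $g(t_i)\ge1/6$, we obtain

$$\Pr(E_i)\ge g(t_i)-\frac1{\pi\gamma D}-\frac{n\gamma}D\ge g(t_i)-\frac1{12n}\ge\Big(1-\frac1{2n}\Big)g(t_i).$$

Lemma 4 and (7) now give

$$\Pr\Big(\bigcap_{i\in N}E_i\Big)\ge\Big(1-\frac1{2n}\Big)^n\,2^{-\sum_it_i}\ge2^{-1-\rho^2/2}.\qquad\square$$

*Proof of Theorem 5.* Every point of $P(I_0)$ is feasible, and Step 4 is the test of Lemma 1. This proves (a).

Rounding $\rho^2$ up preserves the assumption by Remark 1(iv), and changes $2^{\rho^2/2}$ by a factor of at most $\sqrt2$. If $2\le\rho^2<2n$, Lemmas 6–8 show that each trial accepts a point of value $f(x^*)$ with probability at least $2^{-1-\rho^2/2}$. The probability that no trial does so is at most $\varepsilon$. If $\rho^2\ge2n$, apply Lemma 7 with $I=B$. If $\rho<\sqrt2$, then (7) gives $t_i<1$ and $\nu_i>0$ for all $i\in N$, so the zero matrix satisfies (8). This proves (b) and the correctness claim in (d).

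A trial solves at most three problems of the form (3), each with $r\le3n$. Multiply $M$ and $c$ by $D$ to make them integral. By (5), the $i$-th factor of the product in Lemma 3 is at most $n^{O(1)}\prod(1+|a|)$, where $a$ runs over the data entries used in row $i$. Each entry is used in at most three rows. Hence $\ell=O(L)$, and Lemma 3 gives the counts in (c) and (d). □

Together with Lemma 2, the theorem has the following consequence for the penalized problems.

**Corollary 9.** *Suppose that $P$ is bounded and that, for some sequence $\mu_k\to0$, the problem $(P_{\mu_k})$ has a center with multiplier at most $\rho$. Given $\rho$, an exact stationary point is found with probability at least $2/3$ in $O(2^{\rho^2/2}\sqrt nL)$ iterations and $O(2^{\rho^2/2}n^{3.5}L)$ arithmetic operations. If these centers are global minimizers of $(P_{\mu_k})$, the same holds for a global solution of $(CQPEC)$. The running time is polynomial when $\rho=O(\sqrt{\log n})$.*

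The probability estimate also yields a counting result, in the manner of [16].

**Corollary 10.** *The function $f$ takes at most $2^{\rho^2/2}$ distinct values on the set of $\rho$-stationary points.*

*Proof.* Use the unrounded variables $a_{ij}=\xi_{ij}$, which are defined for every $\rho>0$. By independence, (9) and Lemma 4, each $\rho$-stationary point satisfies its condition (8) with probability at least $2^{-\rho^2/2}$. When it does, Lemmas 6 and 7 show that its value is $\min_{P(I_0)}f$, which depends only on $J$. Points with different values therefore give disjoint events. □

The random choice can be replaced by an enumeration.

**Proposition 11.** *Let $\rho\ge\sqrt2$ be given and let $x^*$ be $\rho$-stationary. A stationary point of value at most $f(x^*)$ can be found deterministically in $(\rho\log_2 n)^{O(\rho^2)}\sqrt nL$ Newton iterations. If each row of $Q$ has at most one nonzero entry, then $2^{O(\rho^2)}\sqrt nL\log n$ iterations suffice.*

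*Proof.* As before, we may assume that $\rho^2$ is an integer less than $2n$. Put $\gamma_0=\lceil2\rho\rceil\le3\rho$ and $k=2\rho^2$. For $V\subset\{1,\dots,n\}$ with indicator function $\chi$, use $a_{ij}=\gamma_0(\chi(i)-\chi(j))$ in Step 1. Each trial still takes $O(\sqrt nL)$ iterations.

Let $H=\{i\in N:\nu_i\le\gamma_0\}$. For $i\in H$ we have $t_i=\rho/(\rho+\nu_i)\ge1/4$, so $|H|\le k$. Suppose that

$$H\subset V,\qquad\sum_{j\in B\cap V}\alpha_{ij}\le\frac12\quad\text{for all }i\in H.\tag{10}$$

For $i\in H$, the left side of (8) is at least $\gamma_0/2\ge\rho>-\nu_i$. For $i\in N\setminus H$, it is at least $-\gamma_0>-\nu_i$. So (8) holds, and it suffices to list a family of sets containing one that satisfies (10).

We hash modulo primes, as in [5]. For each prime $q$ among the first $2k^2\lceil\log_2n\rceil$ primes, list all unions of at most $k$ residue classes modulo $q$. This gives $(\rho\log_2n)^{O(\rho^2)}$ sets. Let $V_q$ be the union of the classes that meet $H$. A nonzero difference of two indices has at most $\log_2n$ prime factors. Hence a given $j\in B$ lies in $V_q$ for at most a fraction $1/(2k)$ of the primes. The average over $q$ of $\sum_{i\in H}\sum_{j\in B\cap V_q}\alpha_{ij}$ is thus at most $1/2$, and some $V_q$ satisfies (10).

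If each row of $Q$ has at most one nonzero entry, then (10) asks only that $V$ contain $H$ and avoid at most $k$ indices of $B$. By [15], one can construct in time $2^{O(k)}n\log n$ a family of $2^{O(k)}\log n$ sets that realizes every membership pattern on every set of at most $2k$ indices. This family suffices. □

Finally we show that the dependence on $\rho$ in Theorem 5 is best possible. We use the hypotheses of [9] in their form for bounded-error randomized algorithms. ETH states that 3-SAT with $p$ variables cannot be decided in time $2^{o(p)}$. SETH states that for each $\delta>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\delta)p})$.

**Theorem 12.** *Consider problems that satisfy (a) and (b) of Remark 1 and have a $\rho$-stationary global solution, with $\rho$ given. The task is to find a feasible point with probability at least $2/3$.*

*(i) Under SETH, this cannot be done in time $2^{(1-\delta)\rho^2/2}L^{O(1)}$ for any $\delta>0$.*

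*(ii) Let $\rho(n)^2$ be an integer computable in time polynomial in $n$, with $\rho(n)^2/\log n\to\infty$. Under ETH, the task with $\rho=\rho(n)$ cannot be done in time $L^{O(1)}$.*

*Proof.* Consider problem (1). It satisfies (a): give weight $-1$ to each clause equation and a large positive weight to each equation $u_i+v_i=1$. It satisfies (b), because $w_C\ge1$ at every feasible point.

Every feasible point is optimal. With $y=0$ we have $z=\rho Qx$, and the sum in (2) equals $p/\rho$. So every feasible point is $\rho$-stationary as soon as $\rho^2\ge2p$.

For (i), take $\rho^2=2p$, run the supposed algorithm up to its time bound, and check its output. This decides $k$-SAT in time $2^{(1-\delta)p}p^{O(1)}$ for every fixed $k$, contrary to SETH.

For (ii), start from a 3-SAT formula. Add variables fixed by equations $x_j=1$, with zero rows in $Q$, until $\rho(n)^2\ge2p$. The properties above are preserved, and $n=2^{o(p)}$. A polynomial algorithm would then decide 3-SAT in time $2^{o(p)}$. □

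## 6. Initialization of the algorithm

No feasible point of $(CQPEC)$ and no interior point of $P$ is required. We only need a starting point for each problem (3), and we use an artificial problem of the kind introduced in [11]. The notation is that of Lemma 3.

All minors of the matrix $(I_r,\,-M,\,c)$ are at most $2^\ell$ in absolute value. A solution of (3) lies in a face of the polyhedron $\Pi=\{(u,w)\ge0:w=Mu+c\}$ that consists of solutions. A coordinate that is positive somewhere on this face is positive at one of its vertices or along one of its extreme rays. Taking a vertex, or a vertex plus an integer generator of a ray, Cramer's rule gives:

**(S)** *If a coordinate is positive at some solution, then it is at least $2^{-\ell}$ at a solution whose coordinates are all at most $K=2^{\ell+1}$.*

Consider problem (3) with the data

$$M'=\begin{pmatrix}M&e\\-e^T&0\end{pmatrix},\qquad c'=\begin{pmatrix}c\\(r+1)K\end{pmatrix}.\tag{11}$$

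These data satisfy the hypotheses of Lemma 3 with $O(\ell)$ in place of $\ell$. Put

$$K'=1+4\|KMe+c\|_1,\qquad u^0=\begin{pmatrix}Ke\\K'\end{pmatrix},\qquad w^0=\begin{pmatrix}KMe+c+K'e\\K\end{pmatrix},\qquad\mu_0=KK'.$$

Then $u^0$ and $w^0=M'u^0+c'$ are positive integer vectors, $\mu_0=2^{O(\ell)}$, and

$$\|U^0w^0-\mu_0e\|=K\|KMe+c\|\le\mu_0/4.\tag{12}$$

Suppose that the original problem is solvable. Each solution given by (S), as well as any vertex solution, extends to a solution of the artificial problem with $u_{r+1}=0$ and $w_{r+1}>0$. By (4), all solutions of the artificial problem then have $u_{r+1}=0$. By (S), its maximal solutions restrict to maximal solutions of the original problem.

Conversely, a solution with $u_{r+1}=0$ restricts to a solution of the original problem. It therefore suffices to compute a maximal solution for the data (11) and to inspect $u_{r+1}$. This computation is described in the annex.

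## 7. Example

The following family shows that a fixed $\rho$ allows an inexact relaxation and arbitrarily many violated pairs. Minimize

$$f(u)=\frac12\Big(u_0-\frac13\Big)^2+3p^3\sum_{i=1}^p\Big(u_i+\frac{1-6u_0}{6p^2}\Big)^2,\qquad u\in\{0,1\}^{p+1},$$

written as in Section 2.1. Multiplying $f$ and $Q$ by a common positive number makes the data integral and does not affect Definition 1.

The relaxation has the unique solution $u_0=1/3$, $u_i=1/(6p^2)$, which violates all $p+1$ complementarity conditions. By Remark 1(ii) and (iii), the result of [4] does not apply. By Lemma 1, all $2^{p+1}$ feasible points are stationary.

The unique global solution is $u=0$, with value $5/36$. Indeed, $f\ge2/9$ when $u_0=1$, and $f$ increases with each $u_i\ge0$ when $u_0=0$. The gradient of $f$ at $u=0$ is $(-4/3,p,\dots,p)$. With $y=0$ and $\rho=4$, the sum in (2) is

$$\frac1{4-4/3}+\frac p{4+p}<\frac{11}8<2.$$

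So the global solution is $4$-stationary for every $p$. Theorem 5 finds it with probability at least $2/3$ in $O(\sqrt nL)$ iterations.

## 8. Conclusion

If $(CQPEC)$ has a $\rho$-stationary point, then $O(2^{\rho^2/2})$ monotone complementarity problems suffice to find, with probability at least $2/3$, a stationary point that is at least as good. This gives $O(\sqrt nL)$ iterations for fixed $\rho$ and polynomial time for $\rho=O(\sqrt{\log n})$. The exponent is optimal under randomized SETH, and the range is optimal under randomized ETH.

The algorithm certifies that its output is stationary. Global optimality is guaranteed, with the stated probability, when some global solution is $\rho$-stationary, but the algorithm does not certify it. We do not know whether the factor $2^{\rho^2/2}$ can be attained deterministically.

## Annex

*Proof of Lemma 3.* We work with the artificial problem (11), and again write $M,c,r,\Pi$ for its data and its polyhedron.

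*Path following.* We maintain $u,w>0$, $w=Mu+c$ and $\|Uw-\mu e\|\le\mu/4$. By (12), these conditions hold at the start. Put $\mu'=\big(1-1/(8\lceil\sqrt r\rceil)\big)\mu$ and solve

$$W\Delta u+U\Delta w=\mu'e-Uw,\qquad\Delta w=M\Delta u.$$

This system is nonsingular because $M$ is monotone. The right side of its first equation has norm at most $3\mu/8$.

Let $p_i=\Delta u_i\sqrt{w_i/u_i}$ and $q_i=\Delta w_i\sqrt{u_i/w_i}$. Since $p^Tq\ge0$ and $u_iw_i\ge3\mu/4$,

$$\|p\|^2+\|q\|^2\le\|p+q\|^2\le\frac{(3\mu/8)^2}{3\mu/4}=\frac{3\mu}{16}.$$

Hence $|\Delta u_i|\le u_i/2$ and $|\Delta w_i|\le w_i/2$, so the full step preserves positivity. The new residual has entries $p_iq_i$. Its norm is at most $3\mu/32$, whereas $\mu'/4\ge7\mu/32$.

We stop at the first $\mu\le2^{-C\ell}$, where $C$ is a large absolute constant. This takes $O(\sqrt r\,\ell)$ iterations.

Applying (4) with $(u^0,w^0)$ shows that all coordinates stay below $2^{O(\ell)}$. Since $u_iw_i\ge3\mu/4$, they also stay above $2^{-O(\ell)}$. The margin in the residual therefore allows us to round $u$ to $O(\ell)$ binary places after each step and to recompute $w=Mu+c$. All numbers then have polynomial length.

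*Exact solution.* In this part the implied constants do not depend on $C$. Let $v=(u,w)$ be the last iterate, and let $Z$ index the smaller coordinate of each pair $(u_i,w_i)$. These coordinates are at most $\sqrt{2\mu}$.

The minimum over $\Pi$ of the sum of the coordinates in $Z$ is attained at a vertex, so it is either $0$ or at least $2^{-O(\ell)}$. For large $C$ it must be $0$. Thus $\{v'\in\Pi:v'_Z=0\}$ is a nonempty set of solutions.

We use Hoffman's bound in the following form [17, Th. 10.5]. Suppose that a consistent system of linear inequalities in $k$ variables has an integer matrix whose minors are at most $\Delta$ in absolute value. Then a point that violates each inequality by at most $\tau$ lies within $k\Delta\tau$ of a solution in the maximum norm. This gives a solution $\bar v$ of (3) with $\|v-\bar v\|\le2^{O(\ell)}\sqrt\mu$.

Let $\mathcal S$ be the support of the maximal solutions. The coordinates of $v$ outside $\mathcal S$ are at most $2^{O(\ell)}\sqrt\mu$. If the coordinate $u_i$ belongs to $\mathcal S$, then (S), applied to the artificial problem, gives a solution with $u_i^*\ge2^{-O(\ell)}$. By (4),

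$$u_i^*w_i\le u^Tw\le5r\mu/4.$$

Since $u_iw_i\ge3\mu/4$, we get $u_i\ge u_i^*/(2r)\ge2^{-O(\ell)}$. The same argument applies to the coordinates $w_i$ in $\mathcal S$. For large $C$, therefore, $\mathcal S=\{j:v_j>\mu^{1/4}\}$.

Project $v$ orthogonally onto the affine space defined by $w=Mu+c$ and the vanishing of all coordinates outside $\mathcal S$. This space contains $\bar v$, so $v$ moves by at most $\|v-\bar v\|<\mu^{1/4}$. The projection is thus positive on $\mathcal S$. Since $\mathcal S$ contains at most one coordinate of each pair, the projection is a maximal solution. Computing it takes $O(r^3)$ operations. □

*Proof of Lemma 4.* Put $\lambda=\ln2$, so that $\kappa=\pi\lambda/2$ and $\kappa^2<1.19$. Since $\kappa<\sqrt3$, we have $g(t)\ge\frac12-\frac1\pi\arctan\sqrt3=\frac16$. For the other bound we distinguish three cases.

(i) Let $t\ge1$ and put $s=1-1/t\in[0,1)$. Using $\arctan(\kappa s)\le\kappa s$ and $\ln(1-a)\ge-a/(1-a)$ for $0\le a<1$, we get

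$$2g(t)\ge1-\lambda s\ge\exp\Big(-\frac{\lambda s}{1-\lambda s}\Big)\ge\exp\Big(-\frac{\lambda s}{1-s}\Big)=2^{1-t}.$$

(ii) Let $\frac12\le t\le1$ and put $s=1/t-1\in[0,1]$. We have $\arctan a\ge a/\sqrt{1+a^2}$ for $a\ge0$, and $1+\kappa^2s^2\le(1+0.65s)^2$. Hence

$$2g(t)\ge1+\frac{\lambda s}{1+0.65s}.$$

On the other hand, $\exp(a)\le(2+a)/(2-a)$ for $0\le a<2$. Taking $a=\lambda s/(1+s)$ gives

$$2^{1-t}\le1+\frac{\lambda s}{1+(1-\lambda/2)s}.$$

The claim follows because $1-\lambda/2>0.65$.

(iii) Let $0<t\le\frac12$. Then

$$g(t)=1-\frac1\pi\arctan\frac t{\kappa(1-t)}\ge1-\frac{4t}{\pi^2\lambda}\ge1-(2-\sqrt2)t\ge2^{-t}.$$

Here we used $4/(\pi^2\lambda)<0.585<2-\sqrt2$ and the convexity of $2^{-t}$ on $[0,\frac12]$. □
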